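\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}

\title{A Separation Theorem for Estimation with Quantized Parameter Side-Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimator observes $n$ independent samples and one of $k$ messages, chosen by a helper who knows the parameter. We determine the minimax error for every totally bounded convex model, of finite or infinite dimension, whose divergences are comparable to the squared loss. For all $n$ and $k$, this error is within a constant factor of the error of a plain quantizer with $ke^{C_n}$ levels, where $C_n$ is the Shannon capacity of the channel from the parameter to the samples. The constant does not depend on the parameter set, and it is absolute for Gaussian noise. We give matching bounds at all higher confidence levels and for the quadratic risk. For Gaussian noise we also prove a bound on the value of $k$ messages whose constant is attained by sparse vectors.
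\end{abstract}

\section{Introduction}
There are two classical ways of learning about an unknown parameter $\theta\in\J$. One is to observe $n$ independent and identically distributed (i.i.d.) samples from a distribution $P_\theta$. The other is to be told in which of $k$ cells the parameter lies. Each has a general theory. The first is governed by the local entropy of $\J$ \cite{lecam,birge83}, and the second by the smallest radius $q(k)$ at which $k$ balls cover $\J$.

Wetterwald, Shayevitz and Wigger \cite{WSW} asked what the two resources achieve together, when the cells must be fixed before the samples are seen. For an interval $\J$ and a finite alphabet, they placed the minimax quadratic risk between the orders $1/(nk^2)$ and $\ln(nk^2)/(nk^2)$. On an interval the two gains thus multiply, up to a logarithm. This leaves open how samples and messages combine in general.

In this paper we answer that question for convex models. Regard $\theta\mapsto P_\theta^{\otimes n}$ as a channel, and let $C_n$ be its capacity. We prove that
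\begin{equation*}
\text{minimax error with $n$ samples and $k$ messages}\ \asymp\ q\big(k\,e^{C_n}\big).
\end{equation*}
The samples are therefore worth $C_n$ additional nats of description, whatever the value of $k$. Source--channel separation would suggest this formula if an encoder could choose the channel input. Here nobody chooses it, and yet only a constant factor is lost. No constant multiplies $C_n$ or $\ln k$. This matters: on an interval $C_n\approx\frac12\ln n$, so such a constant would change the power of $n$. The formula shows that the gains multiply on balls of any dimension, that they do not combine at all on Sobolev classes, and that they obey a Pythagorean law on analytic classes.

\textbf{Related work}. Without a helper, Neykov \cite{neykov} and Shrotriya and Neykov \cite{SN} characterized the minimax rates of convex Gaussian and density models by local entropy. Capacity was related to global entropy and to risk by Haussler and Opper \cite{HO}, Yang and Barron \cite{YB}, and Mourtada \cite{mourtada}. We have not seen the above formula stated even for $k=1$. With a helper, the problem is a one-shot minimax form of Wyner--Ziv coding \cite{WZ}. Closest in spirit is the work of Shamai, Verd\'u and Zamir \cite{SVZ}, who found when an uncoded link loses nothing for long blocks of a memoryless source. A helper who also sees the samples amounts to list estimation, for which Merhav \cite{merhav} recently gave finite-dimensional lower bounds. A helper who sees only samples of its own leads to distributed estimation \cite{AB,ZDJW}. Our results cover both variants.

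Several of our tools are borrowed. Coding for side-information by graph coloring goes back to Witsenhausen \cite{wits}, and the recoloring argument to Lov\'asz \cite{lovasz}. The estimator is Birg\'e's tournament \cite{birge06}. Multiplying packings by convex combination is a device used by Artstein, Milman and Szarek \cite{AMS}. Our main step is to use this device to turn a \emph{large} capacity into an \emph{upper} bound on every local packing number.

\section{Problem Setup and Main Results}
Let $\J$ be a convex, totally bounded subset of a real normed space, with more than one point. Let $\{P_\theta\}_{\theta\in\J}$ have densities with respect to a common $\sigma$-finite measure. The helper sends $M=g(\theta)\in\{1,\dots,k\}$. The estimator observes $M$ and i.i.d.\ samples $X^n$ from $P_\theta$, and outputs $\hat\theta=\phi(M,X^n)\in\J$. Estimators, decoders and tests may be randomized. We study
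\begin{align}
\eps^\star_{n,k}(\eta)&:=\inf\Big\{\eps>0:\ \sup_\theta P_\theta\big(\|\hat\theta-\theta\|>\eps\big)\le\eta\ \text{ for some } g,\phi\Big\},\\
R^\star_{n,k}&:=\inf_{g,\phi}\ \sup_\theta\ \E_\theta\|\hat\theta-\theta\|^2 .
\end{align}

Write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance. Our two assumptions correspond to those of \cite{WSW}.
\begin{itemize}
\item \textit{Assumption 1:} For some $D>0$ and all $\theta,\theta'\in\J$: $\ \KL(P_\theta\|P_{\theta'})\le D^2\|\theta-\theta'\|^2$.
\item \textit{Assumption 2:} For some $F>0$ and all $\theta,\theta'\in\J$: $\ h(P_\theta,P_{\theta'})\ge F\|\theta-\theta'\|$.
\end{itemize}
Put $\kappa:=D/F$. Since $h^2\le\KL$, we have $\kappa\ge1$. Unless stated otherwise, $\asymp$ and $\lesssim$ hide constants that depend only on $\kappa$.

The assumptions hold in the following settings.
\begin{itemize}
\item The model of \cite{WSW}, when its two $\mathbb L_1$ bounds hold throughout $\J$ and all probabilities stay away from zero.
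\item Convex, totally bounded classes of densities with values in $[\alpha,\beta]$, $\alpha>0$, under the $\mathbb L_2$ norm. Here $\kappa=2\sqrt{\beta/\alpha}$.
\item The Gaussian model $X=\theta+\sigma Z$, for any convex, totally bounded $\J\subset\ell_2$. Indeed, $X$ is sufficient for $n$ samples of variance $n\sigma^2$. Choosing $n\sigma^2\ge\operatorname{diam}(\J)^2$ gives $\kappa=2$ and $nD^2=1/(2\sigma^2)$.
\end{itemize}

The answer involves one source-coding and two channel-coding quantities. For $x\ge1$, let $q(x)$ be the infimum of the radii at which $\lfloor x\rfloor$ closed balls centered in $\J$ cover $\J$. Call a finite set $S\subset\J$ an \emph{$\eta$-code} if some decoder recovers each $\theta\in S$ from $X^n$ with error probability at most $\eta$. Let $L_n(\eta)$ be the largest size of an $\eta$-code, and let $C_n:=\sup I(\theta;X^n)$, the supremum being over finitely supported priors. Finally, put
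\begin{equation}
\Psi_{n,k}:=\inf_{0<\eta\le1/4}\Big\{q^2\big(kL_n(\eta)\big)+\frac{\eta}{nD^2}\Big\}.
\end{equation}
Below, $A=4\cdot10^5$. We have not tried to optimize this constant.

\begin{theorem}[Converse]\label{thm:1}
Under Assumptions 1 and 2, for all $n,k\ge1$ and $0<\eta\le1/4$:
\begin{equation}
\eps^\star_{n,k}(\eta)\ge\frac{q(kL_n(\eta))}2,\qquad
R^\star_{n,k}\ge\frac{\Psi_{n,k}}{25},\qquad
\eps^\star_{n,k}(1/4)\ge\frac{q(ke^{C_n})}{A\kappa}.
\end{equation}
The third bound holds even if the helper is randomized and also observes $X^n$.
\end{theorem}

\begin{theorem}[Achievability]\label{thm:2}
Under Assumptions 1 and 2, for all $n,k\ge1$ and $0<\eta\le1/4$:
\begin{equation}
\eps^\star_{n,k}(\eta)\le A\kappa^2 q(kL_n(\eta)),\qquad
R^\star_{n,k}\le A^2\kappa^4\,\Psi_{n,k},\qquad
\eps^\star_{n,k}(1/4)\le A\kappa^2 q(ke^{C_n}).
\end{equation}
\end{theorem}

\begin{corollary}[Imperfect helper]\label{cor:1}
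Suppose that the helper does not know $\theta$, but observes $m$ further independent samples from $P_\theta$. Then the minimax error at $\eta=1/4$ is $\asymp q(ke^{C_n})+q(e^{C_{n+m}})$.
\end{corollary}

\begin{remark}\label{rem:ex}
By Theorems \ref{thm:1} and \ref{thm:2}, the shape of $q$ decides how the two resources combine.
\begin{enumerate}
\item If $\J$ is a ball of radius $\rho$ in a $d$-dimensional normed space, then, with constants independent of $d$,
\begin{equation}\label{eq:ball}
\eps^\star_{n,k}(\eta)\asymp k^{-1/d}\min\Big\{\rho,\sqrt{\tfrac{d+\ln(1/\eta)}{nD^2}}\Big\},\qquad
R^\star_{n,k}\asymp k^{-2/d}\min\Big\{\rho^2,\tfrac{d+(\ln k)/d}{nD^2}\Big\}.
\end{equation}
See Appendix \ref{app:ball}. For $d=1$ this closes the gap in \cite{WSW}: the factor $\ln k$ is necessary and the factor $\ln n$ is not. A similar high-rate loss was observed for nested lattice quantizers in \cite{LCLX}.
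\item If $q(x)$ is of order $(1+\ln x)^{-\alpha}$, as for Sobolev balls, then $q(xy)$ is of order $\min\{q(x),q(y)\}$. Hence $R^\star_{n,k}$ is of order $\min\{R^\star_{n,1},q^2(k)\}$, with constants depending on the class. One of the two resources can be discarded.
\item For an ellipsoid in $\ell_2$ with semi-axes $a_1\ge a_2\ge\cdots$, $q(x)$ is within an absolute factor of $\sup_j(a_1\cdots a_j/x)^{1/j}$ \cite{GKS}. The analytic class $a_j=e^{-j}$ thus has $q(x)\asymp e^{-\sqrt{2\ln x}}$, and
\[
\ln\frac1{\eps^\star_{n,k}(\eta)}=\sqrt{\ln^2\frac1{\eps^\star_{n,1}(\eta)}+2\ln k}\ +O(1).
\]
\end{enumerate}
\end{remark}

\begin{remark}
Theorem \ref{thm:2} needs convexity. In the Gaussian model, add to a ball many points far from it and from each other. Then $q(2L_n(\eta))$ becomes arbitrarily small, while estimation within the ball is no easier.
\end{remark}

Our last result gives exact constants and reaches beyond convex sets. Consider $X=\theta+\sigma Z$ with $Z$ standard Gaussian in $\RR^d$. Allow estimates anywhere in $\RR^d$, and write $R_k^\star$ for the minimax quadratic risk with $k$ messages.

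\begin{theorem}[Sharp constants]\label{thm:3}
For every $\J\subseteq\RR^d$ that is star-shaped about the origin, and every $k\ge1$:
\begin{equation}\label{eq:sqrt}
\sqrt{R^\star_k}\ \ge\ \sqrt{R_1^\star}-\sigma\sqrt{2\ln k}.
\end{equation}
If $\J$ consists of all vectors with at most $s$ nonzero entries, where $s\to\infty$ and $d/s\to\infty$, then for any sequence of values of $k$:
\begin{equation}\label{eq:sparse}
\sqrt{R^\star_k}=\sigma\Big(\sqrt{2s\ln(d/s)}-\sqrt{2\ln k}\Big)_++o\Big(\sigma\sqrt{s\ln(d/s)}\Big).
\end{equation}
\end{theorem}

\section{Achievability Proof (Proof of Theorem \ref{thm:2})}\label{sec:ach}
Except in Section \ref{sec:sharp}, we rescale the norm so that $D=1$. Then
\begin{equation}\label{eq:hell}
\|\theta-\theta'\|/\kappa\ \le\ h(P_\theta,P_{\theta'})\ \le\ \|\theta-\theta'\|.
\end{equation}
A set is \emph{$\eps$-separated} if its distinct points are more than $\eps$ apart. Let $N(\eps,\delta)$ be the largest size of an $\eps$-separated subset of $\J$ of diameter at most $\delta$, and let $N(\eps):=N(\eps,\infty)$. A largest $\eps$-separated set is an $\eps$-cover. A ball of radius $\eps$ contains at most one point of a $2\eps$-separated set. Therefore
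\begin{equation}\label{eq:qN}
N(\eps)\le x\ \Longrightarrow\ q(x)\le\eps,\qquad\qquad q(x)<\eps\ \Longrightarrow\ N(2\eps)\le x.
\end{equation}

The first lemma contains all our uses of the convexity of $\J$. The second collects two standard bounds.

\begin{lemma}\label{lem:1}
For $\eps>0$ and $0<\delta\le\infty$:
\begin{enumerate}
\item $N(\lambda\eps,\lambda\delta)\le N(\eps,\delta)$ for every $\lambda\ge1$;
\item $N(\delta)\,N(\eps,\delta)\le N(\eps/3)$ if $\eps\le\delta<\infty$;
\item $N(3j\eps,\delta)\le\max\{1,N(\eps,\delta)/j\}$ for every integer $j\ge2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:2}
Let $0<\eta\le1/4$ and $\delta>0$. An $\eta$-code of diameter at most $\delta$ has at most $1+\eta e^{3n\delta^2}$ points. Moreover,
\begin{equation}\label{eq:LC}
L_n(\eta)\le N(\delta)\big(1+\eta e^{12n\delta^2}\big),\qquad e^{C_n}\le N(\delta)\,e^{n\delta^2}.
\end{equation}
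\end{lemma}

\begin{proof}See Appendices \ref{app:1} and \ref{app:2}.\end{proof}

\subsection{Scheme}
We build a scheme for any $\eps>0$ and $0<\eta\le1/4$ that satisfy
\begin{equation}\label{eq:star}
N(\eps,\delta)\le12k\big(1+\eta e^{12n\delta^2}\big)\qquad\text{for all }\delta>0.
\end{equation}
Fix any $r\ge5000\kappa\eps$, and let $V$ be a largest $r$-separated subset of $\J$. Put $b:=n/(24\kappa^2)$, and define $t_0>0$ by $\eta e^{bt_0^2}=1$.

We have $r\ge3\cdot48\cdot34\kappa\eps$. Part 3) of Lemma \ref{lem:1} with $j=48$, followed by part 1) with $\lambda=34\kappa$, gives
\[
N(r,2t)\le\max\Big\{1,\ \tfrac1{48}N\Big(\eps,\frac{2t}{34\kappa}\Big)\Big\}.
\]
For $u\in V$, let $\nu_u(t)$ count the points of $V\setminus\{u\}$ within distance $t$ of $u$. Then $\nu_u(t)\le N(r,2t)-1$. Since $48/34^2\le1/24$, condition \eqref{eq:star} yields
\begin{equation}\label{eq:nu}
\nu_u(t)\le\frac k4\big(1+\eta e^{bt^2}\big).
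\end{equation}

Call two distinct points of $V$ \emph{neighbors} if they are within distance $t_0$. By \eqref{eq:nu}, each point has at most $k/2$ neighbors, and $\nu_u(t)\le\frac k2\eta e^{bt^2}$ for $t\ge t_0$. Give the pair $u,v$ the weight $w(u,v):=e^{-2b\|u-v\|^2}$. Then
\begin{equation}\label{eq:far}
\sum_{v\in V:\ \|u-v\|>t_0}w(u,v)\ \le\ \int_{t_0}^\infty\nu_u(t)\,4bt\,e^{-2bt^2}\,dt\ \le\ k\eta e^{-bt_0^2}\ =\ k\eta^2 .
\end{equation}

Each point has fewer than $k$ neighbors, so $V$ has colorings with $k$ colors in which neighbors differ. Among them, choose a coloring $\chi$ that minimizes the total weight of the monochromatic pairs.

Fix $u\in V$. At least $k/2$ colors appear on none of its neighbors. By \eqref{eq:far}, for one of these colors the total weight from $u$ to the other points of that color is at most $2\eta^2$. Recoloring $u$ with this color is allowed, so the minimality of $\chi$ implies
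\begin{equation}\label{eq:color}
\sum_{v\ne u:\ \chi(v)=\chi(u)}w(u,v)\le2\eta^2\le\eta\qquad\text{for every }u\in V.
\end{equation}

The estimator uses the testing theorem of Le Cam and Birg\'e; see \cite[Ch.~32]{PW}. It states that if two convex sets of densities are at Hellinger distance at least $\gamma$, then some test based on $n$ i.i.d.\ samples errs with probability at most $e^{-n\gamma^2/2}$ under every member of either set.

For $u,v\in V$ with $\|u-v\|\ge8\kappa r$, apply this theorem to the Hellinger balls of radius $\|u-v\|/(4\kappa)\ge2r$ around $P_u$ and $P_v$. These balls are convex, and by \eqref{eq:hell} their distance is at least $\|u-v\|/(2\kappa)$. We obtain one test for each such unordered pair. By \eqref{eq:hell} again,
\begin{equation}\label{eq:test}
P_\theta(u\text{ loses to }v)\le e^{-3b\|u-v\|^2}\qquad\text{whenever }\|\theta-u\|\le2r,
\end{equation}
and the same holds with $u$ and $v$ exchanged.

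\textit{Helper:} It picks $u\in V$ with $\|\theta-u\|\le r$ and sends $M=\chi(u)$.

\textit{Estimator:} It runs the tests between all points of color $M$ that are at least $8\kappa r$ apart. For $v$ of color $M$, let $\Gamma(v)$ be the largest distance from $v$ to a point to which $v$ loses, or zero if there is none. The estimate $\hat\theta$ is a minimizer of $\Gamma$.

\subsection{Analysis}
Suppose that $M=\chi(u)$ for a fixed $u\in V$ with $\|\theta-u\|\le2r$, and let $t\ge8\kappa r$. If $\|\hat\theta-u\|\ge t$, then the loser of the test between $\hat\theta$ and $u$ has $\Gamma\ge t$. Since $\Gamma(\hat\theta)\le\Gamma(u)$, it follows that $\Gamma(u)\ge t$. By \eqref{eq:test} and \eqref{eq:color},
\begin{equation}
P_\theta\big(\|\hat\theta-u\|\ge t\big)\le\sum_{v:\ \chi(v)=\chi(u),\ \|u-v\|\ge t}e^{-3b\|u-v\|^2}\le\eta e^{-bt^2}.
\end{equation}
Integrating this tail gives $\E_\theta\|\hat\theta-u\|^2\le64\kappa^2r^2+\eta/b$. Hence
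\begin{equation}\label{eq:perf}
P_\theta\big(\|\hat\theta-\theta\|>10\kappa r\big)\le\eta,\qquad
\E_\theta\|\hat\theta-\theta\|^2\le136\kappa^2r^2+\frac{48\kappa^2\eta}{n}.
\end{equation}

It remains to verify \eqref{eq:star}. Only $\delta\ge\eps$ matters, because otherwise $N(\eps,\delta)=1$. Take any $\eps>6q(kL_n(\eta))$. By \eqref{eq:qN}, $N(\eps/3)\le kL_n(\eta)$. Part 2) of Lemma \ref{lem:1} and \eqref{eq:LC} now give
\begin{equation}\label{eq:key}
N(\eps,\delta)\ \le\ \frac{N(\eps/3)}{N(\delta)}\ \le\ \frac{kL_n(\eta)}{N(\delta)}\ \le\ k\big(1+\eta e^{12n\delta^2}\big).
\end{equation}
The global packing number $N(\delta)$ cancels exactly, which is why nothing is lost in the exponent. Thus \eqref{eq:star} holds. Put $r=5000\kappa\eps$ in \eqref{eq:perf} and let $\eps\downarrow6q(kL_n(\eta))$. This proves the first bound of Theorem \ref{thm:2}. Taking the infimum over $\eta$ proves the second.

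For $\eps>6q(ke^{C_n})$, the same chain with the other inequality in \eqref{eq:LC} gives
\begin{equation}\label{eq:keyC}
N(\eps,\delta)\le k\,e^{n\delta^2}\qquad\text{for all }\delta>0.
\end{equation}
This implies \eqref{eq:star} for $\eta=1/4$, and also for $\eta=1/8$. The third bound follows.

\medskip
\textit{Analysis for the imperfect helper of Corollary \ref{cor:1}:}
Take $\eps>6\max\{q(ke^{C_n}),q(e^{C_{n+m}})\}$. Applying \eqref{eq:keyC} with one message and $n+m$ samples gives $N(\eps,\delta)\le e^{2\max\{n,m\}\delta^2}$. So \eqref{eq:star} holds with one message, $\max\{n,m\}$ samples and $\eta=1/8$. By \eqref{eq:perf}, the terminal with more samples can by itself estimate $\theta$ to within $r':=50000\kappa^2\eps$, with probability at least $7/8$.

If that terminal is the estimator, we are done. Otherwise, use the scheme with $k$ messages, $n$ samples, $r=r'$ and $\eta=1/8$, and let the helper treat its own estimate as $\theta$. Its point $u$ is independent of $X^n$ and lies within $2r'$ of $\theta$ with probability at least $7/8$. By \eqref{eq:perf}, the final error exceeds $10\kappa r'$ with probability at most $1/4$.

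\section{Converse Proof (Proof of Theorem \ref{thm:1})}
\textit{First bound.} Suppose that a scheme has error at most $\eps$ with probability at least $1-\eta$. Split a largest $2\eps$-separated set into $k$ classes according to the value of $g$. Each class is an $\eta$-code: the decoder runs $\phi$ with the message of that class and outputs the point of the class nearest to $\hat\theta$. Hence $N(2\eps)\le kL_n(\eta)$, and \eqref{eq:qN} gives $q(kL_n(\eta))\le2\eps$.

\medskip
\textit{Second bound.} Suppose that a scheme has risk at most $R>0$. Split a largest $4\sqrt R$-separated set in the same way. Consider a class with at least two points, and let $\Delta>4\sqrt R$ be its minimum distance. By Markov's inequality, the same decoder errs with probability at most $4R/\Delta^2\le1/4$.

In particular, the closest pair of the class is a $1/4$-code. Lemma \ref{lem:2} then forces $3n\Delta^2\ge\ln4$, and so $4R/\Delta^2\le9nR$. Every class is therefore an $\eta$-code for $\eta=\min\{1/4,9nR\}$. Thus $N(4\sqrt R)\le kL_n(\eta)$, and
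\[
\Psi_{n,k}\le q^2(kL_n(\eta))+\eta/n\le16R+9R.
\]

\medskip
\textit{Third bound.} Suppose that a scheme has error at most $\eps$ with probability at least $3/4$, the message being generated in any way. We regard the estimator's random seed as part of $X^n$, which does not change mutual information.

Let $S\subset\J$ be $2\eps$-separated, of diameter at most $\delta$ and with $|S|>k$. Let $\theta$ be uniform on $S$. At most $k$ points of $S$ lie within $\eps$ of one of $\phi(1,X^n),\dots,\phi(k,X^n)$. The parameter is among these points with probability at least $3/4$ under the joint law of $(\theta,X^n)$, and at most $k/|S|$ under the product of the marginals. By Assumption 1 and data processing,
\[
n\delta^2\ \ge\ I(\theta;X^n)\ \ge\ \tfrac34\ln(|S|/k)-\ln2 .
\]
Hence $N(2\eps,\delta)\le3ke^{4n\delta^2/3}$, so \eqref{eq:star} holds for $2\eps$ and $\eta=1/4$.

Take $r=10^4\kappa\eps$, and define $V$ and $w$ as in Section \ref{sec:ach}. By \eqref{eq:nu} and \eqref{eq:far}, every $u\in V$ satisfies
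\begin{equation}\label{eq:total}
\sum_{v\in V}w(u,v)\le1+\frac k2+\frac k{16}\le2k .
\end{equation}
For $\theta$ uniform on $V$, the lower bound of Haussler and Opper \cite{HO} reads
\[
I(\theta;X^n)\ \ge\ -\frac1{|V|}\sum_{u\in V}\ln\Big(\frac1{|V|}\sum_{v\in V}\big(1-\tfrac12h^2(P_u,P_v)\big)^n\Big).
\]
By \eqref{eq:hell}, each inner summand is at most $e^{-12b\|u-v\|^2}\le w(u,v)$. With \eqref{eq:total}, this gives $N(r)=|V|\le2ke^{C_n}$. Part 3) of Lemma \ref{lem:1} with $j=2$ yields $N(6r)\le ke^{C_n}$. Thus $q(ke^{C_n})\le6\cdot10^4\kappa\eps$, which completes the proof.

The lower bound of Corollary \ref{cor:1} follows by using the third bound twice: once as stated, and once with $k=1$ for an estimator that is given all $n+m$ samples.

\section{Sharp Constants (Proof of Theorem \ref{thm:3})}\label{sec:sharp}
By scaling, take $\sigma=1$. For the sparse model put $\ell:=\ln(d/s)$. It is known that $R_1^\star=(2+o(1))s\ell$ \cite{DJHS}. The lower bound in \eqref{eq:sparse} therefore follows from \eqref{eq:sqrt}.

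For the upper bound, pass to a subsequence along which $\ln k/(s\ell)\to\beta\in[0,\infty]$. If $\beta=0$, use $R_k^\star\le R_1^\star$. Otherwise fix $0<\gamma<\gamma'<\gamma''<\min\{\beta,1\}$. Since $\gamma$ is arbitrary, it suffices to show
\begin{equation}\label{eq:goal}
R_k^\star\le2s\ell(1-\sqrt\gamma)^2+o(s\ell).
\end{equation}
All $o(\cdot)$ terms below are uniform in $\theta$.

\subsection{Scheme}
Define the cost $c(x):=(\ell-x^2/2)_+$. Roughly, it is the number of nats needed to point out an entry of size $x$ to someone who sees $X$. The estimator forms the list
\[
\Lambda(X):=\Big\{T\subseteq\{1,\dots,d\}:\ |T|\le s,\ \sum_{i\in T}\lceil c(X_i)\rceil\le\gamma's\ell\Big\}.
\]
There are at most $(\ell+2)^d$ possible lists. Call a list \emph{short} if it has at most $K:=e^{\gamma''s\ell}$ members.

We fix $d^2$ hash functions from subsets of $\{1,\dots,d\}$ to $\{1,\dots,\lceil sK\rceil\}$ with the following property. For every short list and every member $T$ of it, at most a fraction $2/s$ of the functions give another member the same value as $T$.

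Such functions exist for large $\ell$, by Newman's argument \cite{newman}. A uniformly random function produces such a collision with probability at most $1/s$. For $d^2$ independent functions, Chernoff's bound shows that the fraction exceeds $2/s$ with probability at most $e^{-d^2/(3s)}=\exp(-de^\ell/3)$. There are at most $(2\ell+4)^d$ pairs of a list and a member, so a union bound applies.

\textit{Helper:} It orders the support of $\theta$ by decreasing $|\theta_i|$, and takes the longest initial segment $T$ with $\sum_{i\in T}c(\theta_i)\le\gamma s\ell$. It selects the hash function under which $T$ is least likely, given $\theta$, to collide with another member of $\Lambda(X)$. It sends the index of that function and the hash value of $T$. This takes $d^2\lceil sK\rceil$ messages, which is eventually at most $k$ because $\ln d=\ell+\ln s=o(s\ell)$.

\textit{Estimator:} It takes a member $\hat T$ of $\Lambda(X)$ with the announced value, or $\hat T=\emptyset$ if there is none. It sets $\hat\theta_i=X_i$ if $i\in\hat T$ or $|X_i|>2\sqrt\ell$, and $\hat\theta_i=0$ otherwise.

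\subsection{Analysis}
We first bound the energy outside $T$. If $T$ is not the whole support, let $x\ell$ be the cost of the next entry. Costs are nondecreasing along the order, so $(|T|+1)x>\gamma s$. Hence $x>0$, fewer than $s+1-\gamma s/x$ entries remain, and each has square at most $2\ell(1-x)$. Since $x+\gamma/x\ge2\sqrt\gamma$,
\begin{equation}\label{eq:energy}
\sum_{i\notin T}\theta_i^2\le2s\ell\Big(1-\frac\gamma x\Big)(1-x)+2\ell\le2s\ell(1-\sqrt\gamma)^2+2\ell .
\end{equation}

Next we show that $\hat T=T$ with probability $1-o(1)$. The function $c$ is $\sqrt{2\ell}$-Lipschitz, so
\[
\sum_{i\in T}\lceil c(X_i)\rceil\le\gamma s\ell+s+\sqrt{2\ell}\sum_{i\in T}|Z_i|.
\]
By Markov's inequality, $T\in\Lambda(X)$ with probability $1-o(1)$. For $i$ outside the support,
\[
\E\,e^{-c(X_i)}=\E\min\{1,e^{Z_i^2/2-\ell}\}\le(2\sqrt\ell+1)e^{-\ell}.
\]
Using $de^{-\ell}=s$, we obtain
\[
\E|\Lambda(X)|\le e^{\gamma's\ell}\prod_{i=1}^d\big(1+\E\,e^{-c(X_i)}\big)\le e^{\gamma's\ell}\,2^s\,e^{s(2\sqrt\ell+1)}=o(K).
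\]
So the list is short with probability $1-o(1)$. Averaged over the hash functions, the collision probability is then at most $2/s+o(1)$. The helper's choice does at least as well, so $P_\theta(\hat T\ne T)=o(1)$.

Finally we add up the losses. A discarded entry of the support has $\theta_i^2\le8\ell+2Z_i^2$. A retained entry outside the support either has $|Z_i|>2\sqrt\ell$, or belongs to $\hat T$ and costs at most $4\ell$. Thus
\[
\|\hat\theta-\theta\|^2\le\sum_{i\notin T}\theta_i^2+12s\ell\,\mathbf 1\{\hat T\ne T\}+2\sum_{i:\,\theta_i\neq0}Z_i^2+\sum_{i=1}^dZ_i^2\,\mathbf 1\{|Z_i|>2\sqrt\ell\}.
\]
By Cauchy--Schwarz, the last sum has mean at most $\sqrt3\,de^{-\ell}=\sqrt3\,s$. Together with \eqref{eq:energy}, this proves \eqref{eq:goal}.

\subsection{Converse}
We prove \eqref{eq:sqrt} by replacing the helper with extra data, using the progressive mixture rule \cite{YB,catoni}. Let $(g,\phi)$ have risk at most $R$, and fix $\tau>0$. Suppose that we observe $Y_t=t\theta+W_t$ for $0\le t\le1+\tau$, where $W$ is a standard Brownian motion in $\RR^d$. Put $f_i:=\phi(i,Y_1)$, and for $t\ge1$ define
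\[
G_i(t):=\exp\Big(\langle f_i,Y_t-Y_1\rangle-\tfrac{t-1}2\|f_i\|^2\Big),\qquad
G(t):=\frac1k\sum_{i=1}^kG_i(t),\qquad
\bar f_t:=\frac{\sum_iG_i(t)f_i}{\sum_iG_i(t)}.
\]
Conditionally on $f_1,\dots,f_k$, the process $\bar f_t$ is bounded, and It\^o's formula gives $d\ln G=\langle\bar f_t,dY_t\rangle-\frac12\|\bar f_t\|^2dt$. Taking expectations in $\ln G(1+\tau)\ge\ln G_{g(\theta)}(1+\tau)-\ln k$, first conditionally and then fully, yields
\[
\E_\theta\int_1^{1+\tau}\|\bar f_t-\theta\|^2\,dt\ \le\ \tau\,\E_\theta\|f_{g(\theta)}-\theta\|^2+2\ln k .
\]
The time average of $\bar f_t$ over $[1,1+\tau]$ uses no helper. By Jensen's inequality, its risk is at most $R+2\ln k/\tau$.

On the other hand, $Y_{1+\tau}/(1+\tau)$ is a sufficient statistic with noise variance $1/(1+\tau)$. Since $\J$ contains $\J/\sqrt{1+\tau}$, the minimax risk at this noise level is at least $R_1^\star/(1+\tau)$. Therefore
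\[
R_1^\star\ \le\ \inf_{\tau>0}\,(1+\tau)\Big(R+\frac{2\ln k}\tau\Big)=\big(\sqrt R+\sqrt{2\ln k}\big)^2 ,
\]
which is \eqref{eq:sqrt}.

\appendices
\section{Proof of Lemma \ref{lem:1}}\label{app:1}
\textit{Proof of 1):} Shrink the set by the factor $1/\lambda$ towards one of its points. By convexity it stays in $\J$.

\textit{Proof of 2):} Let $Y\subset\J$ be $\delta$-separated, and let $Z\subset\J$ be $\eps$-separated with diameter at most $\delta$. Consider the points $(2y+z)/3\in\J$ for $(y,z)\in Y\times Z$. Two of them with different $y$ are more than $(2\delta-\delta)/3\ge\eps/3$ apart. Two with the same $y$ and different $z$ are also more than $\eps/3$ apart. They therefore form an $\eps/3$-separated set of size $|Y||Z|$.

\textit{Proof of 3):} Let $Y\subset\J$ be $3j\eps$-separated, with diameter at most $\delta$ and $|Y|\ge2$. The segment between two of its points contains a set $Z$ of $j$ equally spaced points with diameter $3j\eps$. This set is $3\eps$-separated. The construction in 2) gives an $\eps$-separated set of size $j|Y|$. That set lies in the convex hull of $Y$, so its diameter is at most $\delta$.

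\section{Proof of Lemma \ref{lem:2}}\label{app:2}
The first claim is a form of Fano's inequality; compare \cite{birge05}. Let $S$ be an $\eta$-code of diameter at most $\delta$ with $|S|\ge2$, and fix $u\in S$. Some other point $v\in S$ is decoded with probability at most $p:=\eta/(|S|-1)\le1/4$ under $P_u$. Under $P_v$ it is decoded with probability at least $3/4$. The binary entropy satisfies $H_b(1/4)<0.57<\frac5{12}\ln4$. By data processing,
\[
n\delta^2\ \ge\ \KL(P_v^{\otimes n}\|P_u^{\otimes n})\ \ge\ \tfrac34\ln\tfrac1p-H_b(\tfrac14)\ \ge\ \tfrac13\ln\tfrac1p .
\]
This gives $|S|-1\le\eta e^{3n\delta^2}$.

Now cover $\J$ by $N(\delta)$ balls of radius $\delta$ centered in $\J$. They split any $\eta$-code into at most $N(\delta)$ $\eta$-codes of diameter at most $2\delta$. This proves the first inequality in \eqref{eq:LC}.

For the second, which is due to Yang and Barron \cite{YB}, let $Q$ be the uniform mixture of $P_u^{\otimes n}$ over the centers $u$. For every prior,
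\[
I(\theta;X^n)\le\sup_\theta\KL(P_\theta^{\otimes n}\|Q)\le\ln N(\delta)+n\delta^2 .
\]

\section{Proof of \eqref{eq:ball}}\label{app:ball}
Comparing volumes gives $N(\eps)\le(1+2\rho/\eps)^d$, $N(\eps,\delta)\le(1+2\delta/\eps)^d$ and $\rho x^{-1/d}\le q(x)\le3\rho x^{-1/d}$. Put $\xi^2:=(d+\ln(1/\eta))/n$.

For $\delta\ge\xi$ we have $N(\xi,\delta)\le e^{2d\delta^2/\xi^2}\le\eta e^{12n\delta^2}$. So \eqref{eq:star} holds with $\eps=\xi$ and $k=1$. By \eqref{eq:perf} and Theorem \ref{thm:1}, $q(L_n(\eta))\lesssim\min\{\rho,\xi\}$.

Conversely, \eqref{eq:LC} with $\delta=\xi/4$ gives $L_n(\eta)\le(1+8\rho/\xi)^d(1+e^d)$, and so $\min\{\rho,\xi\}\lesssim q(L_n(\eta))$. Hence
\[
q(kL_n(\eta))\asymp k^{-1/d}\min\{\rho,\xi\},
\]
which proves the first formula.

For the second formula we evaluate $\Psi_{n,k}$. The choices $\eta=k^{-2/d}/4$ and $\eta\to0$ give the upper bound. For the lower bound there are two cases. If $\eta\le k^{-1/d}$, then $\xi^2\ge(d+(\ln k)/d)/n$. If $\eta>k^{-1/d}$, then $\xi^2\ge d/n$ and $\eta/n\ge k^{-2/d}(\ln k)/(dn)$. In both cases $q^2(kL_n(\eta))+\eta/n$ is at least of the claimed order.

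\end{document}
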